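\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\LARGE Recurrent neural chemical reaction networks that approximate\\[1mm]
arbitrary dynamics with slow reactions or with few species}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Keywords}: Chemical Reaction Networks; Universal Approximation;
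Time-Scale Separation

\bigskip
\noindent
{\bf Abstract}:
Dack, Qureshi, Ouldridge and Plesa proved that a recurrent neural chemical
reaction network (RNCRN) can follow any Lipschitz dynamical system for a
finite time, if it has many chemical perceptrons and these are fast.
We prove that either resource suffices without the other.
Our main result removes the separation of time-scales: the original
architecture is universal even when every reaction is arbitrarily slow.
It remains so, with probability exponentially close to one, when the
perceptrons start from random concentrations and their rate coefficients
carry large random errors with a known distribution.
Our second result removes the growth in size: six additional executive
species and $6N+30$ fast perceptrons suffice for every $N$-dimensional target
and every accuracy. Both networks operate indefinitely, with the same
accuracy on every time-window of a prescribed length. A lower bound shows that
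size, rates and concentrations cannot all stay bounded.

\section{Introduction}
A basic design problem in molecular programming is to find a
\emph{chemical reaction network} (CRN) whose concentrations follow a
prescribed system of ordinary differential equations (ODEs).
Dack, Qureshi, Ouldridge and Plesa~\cite{DQOP} solve this problem with the
\emph{recurrent neural chemical reaction network} (RNCRN), in which
\emph{executive} species are steered by a layer of the \emph{chemical
perceptrons} of~\cite{AJD}. Their universal approximation
theorem~\cite[Theorem A.1]{DQOP} takes two limits. The number of perceptrons
is increased until their equilibria encode the target vector field, and their
speed is then increased until they stay close to those equilibria. The theorem
concerns a finite time-interval and exactly tuned rate coefficients. The
effect of errors in the coefficients is examined numerically in~\cite{DQOP},
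and its analysis is left open.

The later extension of RNCRNs to bifurcations~\cite{DPO} relies on the same
two limits. Among other chemical constructions, Plesa~\cite{Plesa} maps
polynomial systems to CRNs, and treats robust non-polynomial systems by
polynomial approximation. Briat~\cite{Briat} proves that bimolecular CRNs
approximate positive input-output operators with fading memory, for all times
after a transient. In both cases the network depends on the target.
Exact polynomial reformulations~\cite{Kerner} need no fast reactions, but they
apply to special vector fields, and the auxiliary species must be prepared
according to the initial state of the target.

Outside chemistry, two lines of work are relevant. Firstly, banks of filters
with a non-linear read-out~\cite{BoydChua}, or neural circuits with a
non-linear feedback~\cite{MJS}, are universal. There the non-linearity acts
instantaneously, which is the role played by the fast perceptrons of an RNCRN.
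Secondly, objects of fixed size can be universal. This is known for
formulae~\cite{Bosh}, for polynomial ODEs that encode a function of time in a
finely tuned initial condition~\cite{BP}, and for feed-forward networks with
special activation functions~\cite{MP,Yarotsky}. Narrow neural ODEs can also
imitate wide ones if their weights are switched externally~\cite{Elam}.

In this paper, we show that each of the two limits in~\cite{DQOP} can be
dispensed with. We first prove that many slow and imprecise perceptrons can
replace the fast and precise ones, with no change to the architecture.
We then prove that, when fast reactions are available, a single RNCRN with
$7N+36$ species approximates all $N$-dimensional systems, and needs no tuning
of initial conditions. To our knowledge, neither statement was known.

Section~\ref{sec:background} recalls the model and defines the notion of
approximation. Section~\ref{sec:results} describes the results, and
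Section~\ref{sec:examples} applies them to long-time dynamics.
Section~\ref{sec:discussion} discusses their limitations. The rigorous
statements and proofs are in Appendices~\ref{app:tracking}--\ref{app:lower}.

\section{Background theory}\label{sec:background}
All variables are dimensionless, $|\cdot|$ is the Euclidean norm, and
$s_+=\max(s,0)$.

\subsection{Recurrent neural chemical reaction networks (RNCRNs)}
The single-layer RNCRN of~\cite{DQOP}, with executive species
$X_1,\ldots,X_{N'}$ and perceptrons $Y_1,\ldots,Y_M$, has the mass-action
\emph{reaction-rate equations} (RREs)
\begin{align}
\frac{\dd x_i}{\dd t}&=\beta_i+x_i\sum_{j=1}^M\alpha_{i,j}y_j,
&&x_i(0)=a_i\ge0,\quad i=1,\ldots,N',\nonumber\\
\mu\frac{\dd y_j}{\dd t}&=\gamma+
\Big(\theta_j+\sum_{i=1}^{N'}\omega_{j,i}x_i\Big)y_j-y_j^2,
&&y_j(0)=b_j\ge0,\quad j=1,\ldots,M.\label{eq:RRE}
\end{align}
Here $\beta_i\ge0$, $\gamma,\mu>0$ and
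$\alpha_{i,j},\theta_j,\omega_{j,i}\in\R$. Each term corresponds to a reaction
with at most two reactants. The rate coefficients are $\beta_i$,
$|\alpha_{i,j}|$, $\gamma/\mu$, $|\theta_j|/\mu$, $|\omega_{j,i}|/\mu$ and
$1/\mu$. If the bracket in~(\ref{eq:RRE}) is held at a value $s$, then $y_j$
converges to
\[
\sigma_\gamma(s)=\tfrac12\big(s+\sqrt{s^2+4\gamma}\big).
\]
We compare $\x=(x_1,\ldots,x_N)$ with an $N$-dimensional target.
In~\cite{DQOP}, $N'=N$. If $N'>N$, we call the additional executive species
\emph{hidden}. Hidden species and perceptrons are together called
\emph{auxiliary}.

\subsection{Approximation of dynamics}
Let $\K\subset(0,\infty)^N$ be compact, and let $\f:\K\to\R^N$ be Lipschitz.
The \emph{target} system is
\begin{equation}
\frac{\dd\bar\x}{\dd t}=\f(\bar\x).\label{eq:target}
\end{equation}
We write $\varphi^t(\mathbf a)$ for its solution starting from
$\mathbf a=(a_1,\ldots,a_N)$. If this solution stays in $\K$ on $[0,T]$, then
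\cite[Theorem A.1]{DQOP} makes
$\max_{t\le T}|\x(t)-\varphi^t(\mathbf a)|$ small by taking $M$ large and then
$\mu$ small. We require the same estimate on every window of length $T$.

\textbf{Tracking}. A path $\x:[0,\infty)\to\R^N$ \emph{$(\varepsilon,T)$-tracks}
the target if
\begin{equation}
|\x(s+t)-\varphi^t(\x(s))|\le\varepsilon\label{eq:track}
\end{equation}
for all $s\ge0$ and $t\in[0,T]$ such that the target solution from $\x(s)$
lies in $\K$ on $[0,t]$. The finite-time estimate is the case $s=0$.

\section{RNCRNs with limited resources}\label{sec:results}
Let us take $N'=N$, and allow an error in every reaction that involves a
perceptron:
\begin{align}
\frac{\dd x_i}{\dd t}&=\beta_i+x_i\sum_{j=1}^Mq_{j,i}\alpha_{i,j}y_j,
&&x_i(0)=a_i,\nonumber\\
\mu\frac{\dd y_j}{\dd t}&=g_j\gamma+
\Big(r_{j,0}\theta_j+\sum_{i=1}^Nr_{j,i}\omega_{j,i}x_i\Big)y_j-k_jy_j^2,
&&y_j(0)=b_j.\label{eq:noisy}
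\end{align}
The error vectors $(g_j,k_j,r_{j,0},\ldots,r_{j,N},q_{j,1},\ldots,q_{j,N})$
are independent for different $j$, and have a common law $\mathcal L$ with
compact support in $(0,\infty)^{2N+3}$. The errors may be large and biased,
and those of one perceptron may be correlated. The initial values $b_j$ are
independent of each other and of the errors, and have a common law on an
interval $[0,B]$. The designer knows $\mathcal L$ and $B$, but knows neither
the realized errors nor the law of the $b_j$. A special case is the exact
system~(\ref{eq:RRE}) with all $b_j$ equal, for instance to zero.

\textbf{Main result: Universal approximation with slow reactions.}
Fix \emph{any} $\mu,\gamma>0$, any $\bbeta\in[0,\infty)^N$, and any non-empty
open set $\mathbb U\subset\R^{N+1}$. Theorem~\ref{thm:slow} states that, for
every target, all $\varepsilon,T>0$ and all large $M$, there are coefficients
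\[
(\theta_j,\omega_{j,1},\ldots,\omega_{j,N})\in\mathbb U,
\qquad \alpha_{i,j}=O(1/M),
\]
such that, with probability at least $1-Ce^{-cM}$, system~(\ref{eq:noisy})
$(\varepsilon,T)$-tracks the target from all $\mathbf a\in\K$ simultaneously.
With $\bbeta=0$, $\mathbb U$ bounded and $\mu$ large, every rate coefficient
is below any prescribed number, and the concentrations are bounded
independently of $\varepsilon$. The perceptrons can therefore be much slower
than the dynamics they produce.

Such perceptrons are not close to equilibrium, so there is no quasi-static
reduction. We instead regard a perceptron as a functional of the whole history
of $\x$. This functional is analytic in the weights, uniformly over infinite
time. By analytic continuation, combinations of perceptrons with weights in
$\mathbb U$ imitate perceptrons with very large weights, and the latter
respond almost instantly. Averaging over the errors preserves both the
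analyticity and the approximation power.

\textbf{Second result: Universal approximation with few species.}
Fix $N'=N+6$ and $M=6N+30$. Theorem~\ref{thm:small} states that, for every
target and all $\varepsilon,T,B>0$, there are coefficients such
that~(\ref{eq:RRE}) $(\varepsilon,T)$-tracks the target for all small $\mu$,
all $\mathbf a\in\K$, and all auxiliary initial concentrations in $[0,B]$.

The hidden species form three oscillators. The first is a clock, and the
second resonates with a high harmonic of the clock. The frequency of the third
is modulated by the other two and by $\x$. Its time-averaged action on $\x$
can be made close to any vector field by tuning seven numbers.

\textbf{Sharpness.}
The two results cannot be merged. If networks with at most $S$ species, and
with rate coefficients and concentrations at most $R$, achieve accuracy
$\varepsilon$ for all $1$-Lipschitz targets bounded by one, then
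$S^3R^2\ge c\,\varepsilon^{-N}$ (Proposition~\ref{prop:lower}).
Each result also departs from the setting of~\cite{DQOP} in one respect, and
in each case a departure is unavoidable. The first result is false if the
$b_j$ are chosen adversarially, and the second is false without hidden
species. See the remarks after the two proofs.

\section{Examples}\label{sec:examples}
Tracking has consequences for all time. We illustrate them using
Lemma~\ref{lem:attractor}, which applies to both constructions.

\subsection{Multi-stability}
Consider the target $\dd\bar x/\dd t=\sin\bar x$ on $\K=[1,12]$, studied
in~\cite{DQOP}. Every solution starting in $\K\setminus\{2\pi\}$ stays in $\K$
and converges to $\pi$ or $3\pi$. Hence $\sup_{t\ge0}|x(t)-\bar x(t)|$ can be
made arbitrarily small, uniformly for initial values in any compact subset of
$\K\setminus\{2\pi\}$. By Theorem~\ref{thm:slow} with $\beta_1=0$, this is
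possible with probability $0.99$ even if every rate coefficient is below
$10^{-6}$ and carries an independent uniform error of up to $50\%$.

\subsection{Oscillations and chaos}
Suppose that the target has an asymptotically stable limit cycle or chaotic
attractor in the interior of $\K$. If $\x$ starts near this set, then it stays
near it forever, and it follows a target trajectory on every window of length
$T$. By Theorem~\ref{thm:small}, one CRN with $57$ species does this for all
such attractors in three dimensions. We do not claim that the phase is
preserved for all time, or that the two systems are topologically equivalent.

\section{Discussion}\label{sec:discussion}
The universality of RNCRNs does not depend on fast reactions, on the precise
tuning of individual reactions, or on a finite time of operation. If fast and
precise reactions are available, it does not depend on a growing number of
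species either.

These are existence results, and the remaining resource may be very costly.
We give no upper bound on $M$ for the slow network. Although each of its
reactions is slow, the total production and degradation of an executive
species can be large and nearly cancel. Unknown errors shared by all
perceptrons, and errors in $\bbeta$, do not average out; the latter are
avoided by taking $\bbeta=0$. The small network needs widely separated and
precisely set rate coefficients. Determining the true trade-off between size
and speed, for which Proposition~\ref{prop:lower} is only a lower bound,
remains open.

\appendix

\section{Appendix: Tracking}\label{app:tracking}
Fix closed boxes $Q,Q'\subset(0,\infty)^N$ with
$\K\subset\operatorname{int}Q$ and $Q\subset\operatorname{int}Q'$, and let
$\x_c$ be the centre of $Q$. Using a Lipschitz extension and a cut-off, extend
$\f$ to $\R^N$, with Lipschitz constant $L$, so that $\f(\x)=\x_c-\x$ outside
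a compact subset of $\operatorname{int}Q$. Then
$\varphi^t(Q)\subset\operatorname{int}Q$ for $t>0$. In what follows,
\[
h_i(\x)=\frac{f_i(\x)-\beta_i}{x_i},\qquad
x_{\max}=1+\max_{Q'}|\x|,\qquad f_{\max}=\max_{Q'}|\f|.
\]
Other auxiliary symbols are local to each appendix, and the positive constants
$C,c$ may change from line to line.

\begin{lemma}\label{lem:defect}
For all $\varepsilon,T>0$ there is $\delta\in(0,1)$ with the following
property. If $\x:[0,t_*]\to Q'$ is continuous, $\x(0)\in\K$, and
\begin{equation}
\Big|\x(t)-\x(s)-\int_s^t\f(\x(t'))\,\dd t'\Big|\le\delta(1+t-s)
\quad\text{for }0\le s\le t\le t_*,\label{eq:defect}
\end{equation}
then $\x$ stays in $\operatorname{int}Q'$. If these hypotheses hold for every
$t_*$, then $\x$ $(\varepsilon,T)$-tracks the target.
\end{lemma}

\begin{proof}
By Gronwall's inequality,
$|\x(s+t)-\varphi^t(\x(s))|\le\delta(1+T)e^{LT}$ for $t\le T$ and
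$s+t\le t_*$. Choose $\delta$ so that this bound is smaller than each of
$\varepsilon$, $\operatorname{dist}(\varphi^T(Q),\partial Q)$ and
$\operatorname{dist}(Q,\partial Q')$. The first condition
gives~(\ref{eq:track}). The second gives $\x(kT)\in Q$ by induction on $k$,
and the third then keeps $\x$ in $\operatorname{int}Q'$ between these times.
\end{proof}

\begin{lemma}\label{lem:attractor}
Let $\mathcal A\subset\operatorname{int}\K$ be a compact, asymptotically
stable invariant set of~$(\ref{eq:target})$. Let $\K_0$ be a compact subset of
its basin whose forward orbits lie in $\K$. For every $\varepsilon_0>0$ there
are $\varepsilon,T>0$ such that any $(\varepsilon,T)$-tracking path starting
in $\K_0$ is within $\varepsilon_0$ of $\mathcal A$ for all $t\ge T$. If
$\mathcal A$ is an equilibrium, then also
$\sup_{t\ge0}|\x(t)-\varphi^t(\x(0))|\le2\varepsilon_0$.
\end{lemma}

\begin{proof}
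Choose $r<\varepsilon_0$ such that the closed $r$-neighbourhood $V$ of
$\mathcal A$ lies in the basin and has forward orbits in $\K$. Choose $T$ such
that orbits from the compact set $\K_0\cup V$ are within $r/2$ of $\mathcal A$
at all times $t\ge T/2$, and put $\varepsilon=r/2$. Then $\x(t)\in V$ on
$[T/2,T]$, and $\x(s)\in V$ implies $\x(s+T/2)\in V$. Thus $\x(t)\in V$ for
all $t\ge T/2$, and both claims follow.
\end{proof}

\section{Appendix: Universal approximation theorem for slow RNCRNs}
\label{app:slow}

\subsection{A driven perceptron}
For $\Lambda>0$, let $\mathcal P_\Lambda$ be the set of $\Lambda$-Lipschitz
paths $\bxi:[0,\infty)\to Q'$. Let $\mathcal B$ be the Banach space of bounded
complex functions on $[0,\infty)\times\mathcal P_\Lambda$ that are continuous
in the first variable, with the supremum norm. For $P=(g,k,\mathbf p,b)$ with
$g,k>0$, $\mathbf p\in\R^{N+1}$ and $b\ge0$, let $Y_P(t,\bxi)$ solve
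\begin{equation}
\mu\dot Y=g\gamma+s(t)Y-kY^2,\qquad Y(0)=b,\qquad
s(t)=\mathbf p\cdot(1,\bxi(t)).\label{eq:driven}
\end{equation}

\begin{lemma}\label{lem:analytic}
Near every such $P$, the map $P\mapsto Y_P$ extends to a bounded holomorphic
map from a complex neighbourhood of $P$ into $\mathcal B$.
\end{lemma}

\begin{proof}
Write $Y=Y_P$. All bounds below are uniform in $\bxi$. The right-hand side
of~(\ref{eq:driven}) is negative for large $Y$, and is at least $g\gamma/2$
for small $Y\ge0$. Hence $Y$ is non-negative and bounded, and is bounded away
from zero for $t\ge1$. Dividing~(\ref{eq:driven}) by $Y$ gives
\[
2kY-s=kY+\frac{g\gamma}{Y}-\mu\frac{\dd}{\dd t}\log Y
\ge2\sqrt{kg\gamma}-\mu\frac{\dd}{\dd t}\log Y.
\]
Therefore
\begin{equation}
G(t,t')=\exp\Big(-\frac1\mu\int_{t'}^t(2kY-s)\Big)\le Ce^{-c(t-t')}
\label{eq:green}
\end{equation}
for $1\le t'\le t$. Since $2kY-s$ is bounded, (\ref{eq:green}) holds for all
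$0\le t'\le t$ after increasing $C$.

Let $\hat P=(\hat g,\hat k,\hat{\mathbf p},\hat b)$ be a complex increment,
and put $\hat s=\hat{\mathbf p}\cdot(1,\bxi)$. The function $Y+Z$
solves~(\ref{eq:driven}) with parameters $P+\hat P$ if and only if
\[
Z(t)=G(t,0)\hat b+\frac1\mu\int_0^tG(t,t')
\big[\hat g\gamma+\hat s(Y+Z)-\hat k(Y+Z)^2-kZ^2\big](t')\,\dd t'.
\]
By~(\ref{eq:green}), the right-hand side is a continuous polynomial map of
$(\hat P,Z)$ into $\mathcal B$. It vanishes at $(0,0)$, and so does its
derivative with respect to $Z$. The holomorphic implicit function theorem in
Banach spaces gives the claim.
\end{proof}

\subsection{Single-layer RNCRN}
For $\bxi\in\mathcal P_\Lambda$, let $y_j(t,\bxi)$ solve the perceptron
equation in~(\ref{eq:noisy}) with $\x$ replaced by $\bxi$. Define the
\emph{open-loop outputs}
\[
O_i(t,\bxi)=\sum_{j=1}^Mq_{j,i}\alpha_{i,j}y_j(t,\bxi),\qquad i=1,\ldots,N.
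\]
A \emph{design} in $\mathbb U\subset\R^{N+1}$ is a deterministic choice of
$\alpha_{i,j},\theta_j,\omega_{j,i}$ for every large $M$, such that
$\max|\alpha_{i,j}|=O(1/M)$ and all the vectors
$(\theta_j,\omega_{j,1},\ldots,\omega_{j,N})$ belong to one finite subset of
$\mathbb U$. A statement holds \emph{with high probability} if there are
$C,c>0$ such that, for every large $M$ and every law of the $b_j$ on $[0,B]$,
it holds on an event of probability at least $1-Ce^{-cM}$.

\begin{theorem}[\textbf{Universal approximation with slow reactions}]
\label{thm:slow}
Consider the target~$(\ref{eq:target})$ and the RREs~$(\ref{eq:noisy})$. Fix
arbitrary $\bbeta\in[0,\infty)^N$, $\gamma,\mu>0$, $B\ge0$, an error law
$\mathcal L$ with compact support in $(0,\infty)^{2N+3}$, and a non-empty open
set $\mathbb U\subset\R^{N+1}$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{Open-loop approximation.}
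For every $\delta'\in(0,1)$ there is $C_0$ with the following property. For
all $\Lambda,t_0>0$ there is a design in $\mathbb U$ such that, with high
probability, for all $i$ and all $\bxi\in\mathcal P_\Lambda$,
\begin{equation}
|O_i(t,\bxi)|\le C_0\ \text{ for }t\ge0,\qquad
|O_i(t,\bxi)-h_i(\bxi(t))|\le\delta'\ \text{ for }t\ge t_0.\label{eq:open}
\end{equation}
\item[\textbf{\emph{(ii)}}] \textbf{Dynamical approximation.}
For all $\varepsilon,T>0$ there is a design in $\mathbb U$ such that, with
high probability, the following holds for all $\mathbf a\in\K$. The solution
of~$(\ref{eq:noisy})$ exists and is bounded on $[0,\infty)$, and $\x$ stays in
$Q'$ and $(\varepsilon,T)$-tracks the target.
\end{enumerate}
In particular, for the exact RREs~$(\ref{eq:RRE})$ with $N'=N$, one network
achieves the conclusion of \emph{(ii)} for every common initial value
$b_1=\cdots=b_M\in[0,B]$.
\end{theorem}

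\begin{proof}
\textbf{(i) Open-loop approximation.}
Let $(g,k,\mathbf r,\mathbf q)$ have law $\mathcal L$, and let
$\mathbf r\circ\mathbf p$ denote the componentwise product. Define
\[
R_{i,\mathbf p}(t,\bxi,b)=
\E\big[q_iY_{(g,k,\mathbf r\circ\mathbf p,b)}(t,\bxi)\big],\qquad
R^\infty_{i,\mathbf p}(\x)=
\E\Big[\frac{q_i}{k}\big((\mathbf r\circ\mathbf p)\cdot(1,\x)\big)_+\Big].
\]
We regard $R_{i,\mathbf p}$ as an element of the space $\mathcal B'$ of
bounded real functions on $[0,\infty)\times\mathcal P_\Lambda\times[0,B]$,
with the supremum norm.

\emph{Step 1: For each $i$, the functions $R^\infty_{i,\mathbf p}$ span a
dense subspace of $C(Q')$.}
Let $Q''$ be the compact set of points $(r_1x_1/r_0,\ldots,r_Nx_N/r_0)$, where
$\x\in Q'$ and the errors range over the support of $\mathcal L$. The bounded
operator $\mathcal T:C(Q'')\to C(Q')$ given by
\[
(\mathcal TF)(\x)=\E\Big[\frac{q_ir_0}{k}
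F\Big(\frac{r_1x_1}{r_0},\ldots,\frac{r_Nx_N}{r_0}\Big)\Big]
\]
maps each monomial to a positive multiple of itself, so it has dense range.
It maps $(\mathbf p\cdot(1,\x))_+$ to $R^\infty_{i,\mathbf p}$. For any
continuous non-polynomial $\sigma$, the functions
$\sigma(\mathbf p\cdot(1,\x))$ span a dense subspace of
$C(Q'')$~\cite[Theorem 3.1]{Pinkus}. Taking $\sigma(s)=s_+$ proves the claim.

\emph{Step 2: Large weights give an instantaneous response.}
Fix $\mathbf p$, let $\lambda\ge1$, and put
$s(t)=(\mathbf r\circ\mathbf p)\cdot(1,\bxi(t))$. The function
$z=(k/\lambda)Y_{(g,k,\lambda\mathbf r\circ\mathbf p,b)}$ satisfies
\[
\mu\dot z=kg\gamma/\lambda+\lambda z(s-z),\qquad z(0)=kb/\lambda.
\]
Hence $0\le z\le\max(kB,\ \sup|s|+\sqrt{kg\gamma})$. It follows that
\begin{equation}
|\lambda^{-1}R_{i,\lambda\mathbf p}|\le C_{\mathbf p},
\quad\text{with $C_{\mathbf p}$ independent of $\lambda$ and $\Lambda$.}
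\label{eq:bounded}
\end{equation}
Given $\vartheta>0$, choose $\tau\in(0,t_0]$ such that $s$ varies by at most
$\vartheta$ on every interval of length $\tau$, for all paths and errors. Fix
$t\ge t_0$, put $s_*=s(t)_+$, and consider the interval $[t-\tau,t]$.

Wherever $z\ge s_*+2\vartheta$ on this interval, we have
$\mu\dot z\le C/\lambda-2\lambda\vartheta^2$. As $z$ is bounded, this forces
$z(t)\le s_*+2\vartheta$ for large $\lambda$. Wherever
$z\le s_*-2\vartheta$, we have $\mu\dot z\ge c/\lambda+\lambda\vartheta z$.
Thus $z$ cannot cross the level $s_*-2\vartheta$ downwards. If it stayed below
this level on the whole interval, then
$z(t)\ge c(e^{\lambda\vartheta\tau/\mu}-1)/(\lambda^2\vartheta)$, which is
impossible for large $\lambda$. Hence $|z(t)-s(t)_+|\le2\vartheta$ for large
$\lambda$, uniformly in $t\ge t_0$, $\bxi$, $b$ and the errors. Consequently
\begin{equation}
\lambda^{-1}R_{i,\lambda\mathbf p}(t,\bxi,b)\to R^\infty_{i,\mathbf p}(\bxi(t))
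\quad\text{as $\lambda\to\infty$, uniformly on }
[t_0,\infty)\times\mathcal P_\Lambda\times[0,B].\label{eq:fast}
\end{equation}

\emph{Step 3: Weights in $\mathbb U$ imitate all weights.}
This step carries over to dynamic perceptrons an argument used for static
networks with bounded weights~\cite{SW,Hornik}. Fix
$\mathbf p_0\in\R^{N+1}$. By Lemma~\ref{lem:analytic} and compactness, the
maps $\mathbf p\mapsto Y_{(g,k,\mathbf r\circ\mathbf p,b)}$ are holomorphic
and bounded on a complex polydisc about $\mathbf p_0$, with radius and bound
independent of the errors and of $b\in[0,B]$. By Cauchy's estimates, their
Taylor series can be averaged term by term. Thus
$\mathbf p\mapsto R_{i,\mathbf p}$ is a real-analytic map from $\R^{N+1}$ to
$\mathcal B'$.

If a continuous linear functional on $\mathcal B'$ annihilates
$R_{i,\mathbf p}$ for all $\mathbf p\in\mathbb U$, then by the identity
theorem it does so for all $\mathbf p\in\R^{N+1}$. By the Hahn--Banach
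theorem, every $R_{i,\mathbf p}$ therefore lies in the closed span of
$\{R_{i,\mathbf p'}:\mathbf p'\in\mathbb U\}$.

\emph{Step 4: The design.}
By Step 1, each $h_i$ is within $\delta'/4$ on $Q'$ of a finite combination of
the $R^\infty_{i,\mathbf p}$. Replace each $R^\infty_{i,\mathbf p}$ by
$\lambda^{-1}R_{i,\lambda\mathbf p}$. By~(\ref{eq:bounded}), the resulting $N$
combinations are bounded by a constant that is independent of $\lambda$,
$\Lambda$ and $t_0$; call it $C_0-1$. By~(\ref{eq:fast}), for large $\lambda$
they are within $\delta'/2$ of $h_i(\bxi(t))$ when $t\ge t_0$. Step 3 now
gives $\mathbf p_1,\ldots,\mathbf p_n\in\mathbb U$ and $A_{i,l}\in\R$ such
that, for all $\bxi$ and $b$,
\begin{equation}
\Big|\sum_{l=1}^nA_{i,l}R_{i,\mathbf p_l}\Big|\le C_0-\frac12
\ \text{ for }t\ge0,\qquad
\Big|\sum_{l=1}^nA_{i,l}R_{i,\mathbf p_l}-h_i(\bxi(t))\Big|
\le\frac{3\delta'}4\ \text{ for }t\ge t_0.\label{eq:mean}
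\end{equation}
Let $m=\lfloor M/n\rfloor$. For each $l$, give $m$ perceptrons the weights
$\mathbf p_l$ and the coefficients $\alpha_{i,j}=A_{i,l}/m$. Give the
remaining perceptrons the weights $\mathbf p_1$ and $\alpha_{i,j}=0$. Then
$\E O_i$ is the average of $\sum_lA_{i,l}R_{i,\mathbf p_l}$ over the law of
$b$, so it satisfies the bounds~(\ref{eq:mean}).

\emph{Step 5: Concentration.}
By Lemma~\ref{lem:analytic}, the finitely many maps
$(g,k,\mathbf r,\mathbf q,b)\mapsto q_iY_{(g,k,\mathbf r\circ\mathbf p_l,b)}
\in\mathcal B$ are continuous on the compact set
$\operatorname{supp}\mathcal L\times[0,B]$. Partition this set into finitely
many Borel cells, on each of which these maps vary by at most $\vartheta$. For
each map, the mean of $m$ samples differs from its expectation, in the norm of
$\mathcal B$, by at most
\[
2\vartheta+C\sum_{\text{cells}}
|\text{empirical frequency}-\text{probability}|.
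\]
By Hoeffding's inequality, each term of the sum exceeds $\vartheta'$ with
probability at most $2e^{-2m\vartheta'^2}$, whatever the law of $b$. Choosing
$\vartheta$ and then $\vartheta'$ small gives
$\|O_i-\E O_i\|_{\mathcal B}\le\delta'/4$ for all $i$, with high probability.
This proves~(\ref{eq:open}).

\medskip
\textbf{(ii) Dynamical approximation.}
Take $\delta$ from Lemma~\ref{lem:defect}, and apply (i) with
\[
\delta'=\delta/x_{\max},\qquad
\Lambda=1+|\bbeta|+x_{\max}C_0,\qquad
t_0=\delta/(\Lambda+f_{\max}).
\]
This is legitimate because $C_0$ does not depend on $\Lambda$. Assume
that~(\ref{eq:open}) holds, and let $\mathbf a\in\K$. Let $t_*$ be the
supremum of the times up to which $\x\in Q'$ and $|\dot\x|\le\Lambda$.
Applying~(\ref{eq:open}) to a constant path gives
$|\dot\x(0)|\le\Lambda-1$, so $t_*>0$. The perceptrons are uniformly bounded
while $\x\in Q'$.

Suppose that $t_*<\infty$. The solution then extends past $t_*$, the path
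$\bxi(t)=\x(\min(t,t_*))$ lies in $\mathcal P_\Lambda$, and
$\dot x_i=\beta_i+x_iO_i(t,\bxi)$ on $[0,t_*]$. By~(\ref{eq:open}), on this
interval $|\dot\x|\le\Lambda-1$, and $|\dot\x-\f(\x)|\le\delta$ for
$t\ge t_0$. The times before $t_0$ contribute at most $\delta$ to
$\int|\dot\x-\f(\x)|$. Hence~(\ref{eq:defect}) holds, and
$\x(t_*)\in\operatorname{int}Q'$. Both conditions that define $t_*$ therefore
persist beyond $t_*$, a contradiction. Thus $t_*=\infty$. The same argument
gives~(\ref{eq:defect}) on every finite interval, and Lemma~\ref{lem:defect}
proves (ii).

For the final assertion, take $\mathcal L$ and the law of the $b_j$ to be
point masses, and take $M$ so large that $Ce^{-cM}<1$.
\end{proof}

\noindent
\textbf{Remark} (Adversarial initial values).
Fix $\bbeta,\gamma,\mu$, a bounded $\mathbb U$ and $B>0$. Suppose that
$h_1(\mathbf a)\ne0$ and that $\varphi^t(\mathbf a)\in\K$ on $[0,T]$. Then,
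for small $\varepsilon$, no network~(\ref{eq:RRE}) with $N'=N$ and weights in
$\mathbb U$ tracks the target from $\mathbf a$ for all
$\mathbf b\in[0,B]^M$, whatever $M$ and $\alpha_{i,j}$ are.

Indeed, tracking keeps $\x$ in $Q'$ on $[0,T]$, so $y_j$ and $\dot y_j$ are
bounded there independently of the network. Put $A=\sum_j|\alpha_{1,j}|$. Let
$y_j^\pm$ be the two solutions in which $b_j=B$ if $\pm\alpha_{1,j}>0$ and
$b_j=0$ otherwise. There is $t_1\in(0,T]$, independent of the network, such
that $\sum_j\alpha_{1,j}(y_j^+-y_j^-)\ge AB/2$ on $[0,t_1]$ and
$I=\int_0^{t_1}h_1(\varphi^t(\mathbf a))\,\dd t\ne0$. Since
$\sum_j\alpha_{1,j}y_j=\dd(\log x_1)/\dd t-\beta_1/x_1$, tracking gives
$\int_0^{t_1}\sum_j\alpha_{1,j}y_j^\pm\,\dd t=I+O(\varepsilon)$. Subtracting
shows that $A=O(\varepsilon)$. Hence $I=O(\varepsilon)$, a contradiction.

\section{Appendix: Universal approximation theorem for small RNCRNs}
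\label{app:small}

\subsection{Three oscillators}
Let $\langle\cdot\rangle$ denote the average over $\tau\in[0,2\pi]$, and write
\[
p(\tau)=(4-\cos\tau)^{-3}=\sum_{m\in\mathbb Z}p_me^{\ii m\tau}.
\]
Expanding $p$ in powers of $\cos\tau$ shows that every $p_m$ is positive. For
$j=0,\ldots,N$ and $u\in\mathbb C$, put
\[
\vartheta_j=\frac{2\pi j}{N+1},\qquad
\ell_j(u)=4-\re(e^{-\ii\vartheta_j}u),\qquad
P_j(u)=\ell_j(u)^{-3}-p_0.
\]
Identify $\bxi\in\R^6$ with
$(u,w,v)=(\xi_1+\ii\xi_2,\ \xi_3+\ii\xi_4,\ \xi_5+\ii\xi_6)$. For fixed $\x$,
define the \emph{frozen system} $\dd\bxi/\dd\tau=\mathbf H(\x,\bxi)$ by
\begin{equation}
u'=(\ii+1-|u|^2)u,\qquad w'=(\ii n-d)w+dP_0(u),\qquad
v'=(\ii\Omega-d)v+d,\label{eq:frozen}
\end{equation}
where
\[
\Omega=-\frac{\rho n}{p_n}\im(e^{-\ii n\chi}w)+\kappa P_0(u)
+\eta\sum_{j=1}^Nx_jP_j(u).
\]
Define its output $\mathbf F$ by
\[
F_j(\x,\bxi)=\beta_j+Ax_j\,\ell_j(u)^{-2}\re v,\qquad j=1,\ldots,N.
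\]
The seven parameters are an integer $n\ge1$, a damping rate $d\in(0,1]$, and
$\rho,\chi,\kappa,\eta,A\in\R$.

Let $\D_r=\{1/2\le|u|\le r,\ |w|\le r,\ |v|\le r\}$. On $\D_3$ we have
$\ell_j\ge1$ and $|P_j|\le1$. Hence, wherever the moduli are non-zero,
\begin{equation}
|u|'=|u|(1-|u|^2),\qquad |w|'\le-d(|w|-1),\qquad |v|'\le-d(|v|-1).
\label{eq:radial}
\end{equation}
In particular, $\D_2$ is forward invariant.

\begin{lemma}\label{lem:count}
On $Q'\times\D_3$, the functions $1$, $H_1,\ldots,H_6$ and $\xi_5/\ell_j^2$
$(1\le j\le N)$ can be approximated uniformly, to any accuracy, by linear
combinations of the same $6N+24$ functions of the form
$\sigma_\gamma(\text{affine function of }(\x,\bxi))$.
\end{lemma}

\begin{proof}
If $\ell$ is affine and positive on $Q'\times\D_3$, then
$(\lambda/\gamma)\sigma_\gamma(-\lambda\ell)\to1/\ell$ uniformly as
$\lambda\to\infty$. It therefore suffices to count reciprocals of positive
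affine functions. As in~\cite{Pinkus}, we use difference quotients: for affine
$m_1,\ldots,m_k$, uniformly on $Q'\times\D_3$,
\[
\frac{k!\,m_1\cdots m_k}{\ell^{k+1}}=\lim_{s\to0}\frac1{s^k}
\sum_{I\subset\{1,\ldots,k\}}\frac{(-1)^{|I|}}{\ell+s\sum_{i\in I}m_i}.
\]
Write $\Omega=m_*+\kappa/\ell_0^3+\eta\sum_jx_j/\ell_j^3$, where $m_*$ is
affine. The denominators below yield the functions beside them; $m'$ ranges
over $\{0,\xi_5,\xi_6\}$.
\begin{center}\small
\begin{tabular}{l|l|c}
\hline
Denominators & Functions & Number\\ \hline
$\ell_j+sm'$, \ $\ell_j+s(x_j+m')$, \ $1\le j\le N$
& $\xi_5/\ell_j^2$, \ $x_j\xi_5/\ell_j^3$, \ $x_j\xi_6/\ell_j^3$ & $6N$\\
$\ell_0+sm'$, \ $\ell_0+s(1+m')$, \ $\ell_0+2s$
& $1/\ell_0^3$, \ $\xi_5/\ell_0^3$, \ $\xi_6/\ell_0^3$ & $7$\\
$1+s(k\xi_1+l\xi_2)$, \ integers $k,l\ge0$, $k+l\le3$
& polynomials in $\xi_1,\xi_2$ of degree $\le3$ & $10$\\
$1+s\xi_k$ for $3\le k\le6$, \ $1+s(m_*+m')$
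& $\xi_3,\ldots,\xi_6$, \ $m_*\xi_5$, \ $m_*\xi_6$ & $7$\\ \hline
\end{tabular}
\end{center}
The last row also uses the denominator $1$ from the third row.
By~(\ref{eq:frozen}), each $H_k$ is a linear combination of the listed
functions.
\end{proof}

\subsection{Single-layer RNCRN with six hidden species}
\begin{theorem}[\textbf{Universal approximation with few species}]
\label{thm:small}
Consider the target~$(\ref{eq:target})$, and fix arbitrary
$\bbeta\in[0,\infty)^N$ and $\gamma>0$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{Averaged approximation.}
For every $\delta'>0$ there are parameters $n,d,\rho,\chi,\kappa,\eta,A$ and a
time $\Theta>0$ such that every solution of~$(\ref{eq:frozen})$ with
$\x\in Q'$ and $\bxi(0)\in\D_2$ satisfies
\[
\Big|\frac1\Theta\int_0^\Theta\mathbf F(\x,\bxi(\tau))\,\dd\tau-\f(\x)\Big|
\le\delta'.
\]
\item[\textbf{\emph{(ii)}}] \textbf{Dynamical approximation.}
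Consider~$(\ref{eq:RRE})$ with $N'=N+6$, $M=6N+30$ and
$\beta_{N+1}=\cdots=\beta_{N+6}=1$. For all $\varepsilon,T,B>0$ there are
coefficients $\alpha_{i,j},\theta_j,\omega_{j,i}$ and $\mu_0>0$ with the
following property. For all $\mu\in(0,\mu_0)$, all $\mathbf a\in\K$ and all
auxiliary initial concentrations in $[0,B]$, the solution exists and is
bounded on $[0,\infty)$, and $\x$ $(\varepsilon,T)$-tracks the target.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) Averaged approximation.}
Let $\Psi$ be the zero-mean primitive of $p-p_0$. Put $e_0=1$ and, for
$j=1,\ldots,N$,
\[
\psi_j(\tau)=\Psi(\tau-\vartheta_j),\qquad
e_j(\tau)=(4-\cos(\tau-\vartheta_j))^{-2}.
\]
With $\boldsymbol\psi=(\psi_1,\ldots,\psi_N)$, define
\[
\Phi(\tau,\x)=\rho\cos(n(\tau-\chi))+\kappa\Psi(\tau)
+\eta\,\x\cdot\boldsymbol\psi(\tau),\qquad
G_j(\x)=\langle e_je^{\ii\Phi(\cdot,\x)}\rangle.
\]
Steps 1--3 make $A\re(G_j\overline{G_0})$ close to $h_j$. Step 4 connects this
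quantity with the frozen system.

\emph{Step 1: The functions $e_j\boldsymbol\psi^{\mathbf m}$, for
$0\le j\le N$ and multi-indices $\mathbf m$, are linearly independent over
$\mathbb C$.}
The function $p$ is meromorphic and periodic, and it decays as
$\im\tau\to\infty$. It has one pole per period in the upper half-plane, at
$\tau^*=\ii\operatorname{arccosh}4$. Its integral around this pole is
therefore $2\pi p_0\ne0$. Hence analytic continuation around
$\vartheta_j+\tau^*$ adds $2\pi p_0$ to $\psi_j$, and leaves the other
$\psi_l$ and all the $e_l$ unchanged.

Suppose that $\sum_je_jR_j(\boldsymbol\psi)=0$ for some polynomials $R_j$.
Continuation gives
$\sum_je_j(\tau)R_j(\boldsymbol\psi(\tau)+2\pi p_0\mathbf k)=0$ for all
$\mathbf k\in\mathbb Z^N$. A polynomial that vanishes on a translate of
$2\pi p_0\mathbb Z^N$ is zero, so $\sum_je_j(\tau)R_j$ is the zero polynomial
for each real $\tau$. The $e_j$ are linearly independent, because
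$e_1,\ldots,e_N$ have distinct poles and $e_0$ has none. Thus all $R_j=0$.

\emph{Step 2: Encoding the target in one periodic signal.}
Let $\Pi_0=1$, and let $\Pi_1,\ldots,\Pi_N$ be polynomials close to
$h_1,\ldots,h_N$ on $Q'$. Write
$\Pi_j=\sum_{|\mathbf m|\le D}\Pi_{j,\mathbf m}\x^{\mathbf m}$, where
$|\mathbf m|$ is the total degree. By Step 1, there are continuous periodic
functions $c_{j,\mathbf m}$, $|\mathbf m|\le D$, such that, for
$|\mathbf m'|\le D$, the average
$\langle c_{j,\mathbf m}e_l\boldsymbol\psi^{\mathbf m'}\rangle$ is $1$ if
$(j,\mathbf m)=(l,\mathbf m')$ and $0$ otherwise. Put
\[
\Gamma=\sum_{j,\mathbf m}\mathbf m!\,(\ii\eta)^{-|\mathbf m|}
\Pi_{j,\mathbf m}\,c_{j,\mathbf m}.
\]
Then $\Gamma=O(\eta^{-D})$ as $\eta\to0^+$. Expanding the exponential to order
$D$ gives
\[
\langle\Gamma e_je^{\ii\eta\x\cdot\boldsymbol\psi}\rangle=\Pi_j(\x)+O(\eta)
\quad\text{uniformly on }Q'.
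\]
Fix a small $\eta$, and put $\Gamma_*=\max|\Gamma|>0$. The family
$\mathcal F=\{e_je^{\ii\eta\x\cdot\boldsymbol\psi}:0\le j\le N,\ \x\in Q'\}$
is bounded in $C^k$ for every $k$.

\emph{Step 3: Generating the signal with four parameters.}
The idea of storing many values in one frequency, and reading them off at a
comb of points, goes back to Boshernitzan~\cite{Bosh}; see
also~\cite{Yarotsky}. Let $\tau_k=\chi+\pi k/n$ for $k=0,\ldots,2n-1$. For a
non-zero integer vector $(l_k)$, the analytic function
$\chi\mapsto\sum_kl_k\Psi(\tau_k)$ has Fourier coefficients
$(p_m/(\ii m))\sum_kl_ke^{\ii\pi mk/n}$. These do not all vanish for
$m=1,\ldots,2n$, so the function has only isolated zeros. For each $n$ we can
therefore choose $\chi$ such that the numbers $\Psi(\tau_k)$ are linearly
independent over $\mathbb Q$.

Every complex number of modulus at most $2$ is a sum of two numbers of modulus
$1$. Choose $\zeta_k$ with $|\zeta_k|=1$ and
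$\zeta_{2l}+\zeta_{2l+1}=2\Gamma(\tau_{2l})/\Gamma_*$. As $n\to\infty$,
uniformly for $U\in\mathcal F$,
\[
\frac{\Gamma_*}{2n}\sum_{k=0}^{2n-1}\zeta_kU(\tau_k)
=\frac1n\sum_{l=0}^{n-1}\Gamma(\tau_{2l})U(\tau_{2l})+O(1/n)
\to\langle\Gamma U\rangle.
\]
Fix a large $n$ and the corresponding $\chi$. By Kronecker's
theorem~\cite{HW}, rational independence implies that the vectors
$(e^{\ii\kappa\Psi(\tau_k)})_k$, $\kappa\in\R$, are dense in the torus. Fix
$\kappa$ such that each $e^{\ii\kappa\Psi(\tau_k)}$ is close to $\zeta_k$.

The critical points of $\cos(n(\tau-\chi))$ are the $\tau_k$, with values
$(-1)^k$ and second derivatives $-(-1)^kn^2$. The stationary phase
formula~\cite{Hormander} gives, as $\rho\to\infty$ and uniformly for
$U\in\mathcal F$,
\[
n\sqrt{2\pi\rho}\,\big\langle Ue^{\ii\kappa\Psi}
e^{\ii\rho\cos(n(\tau-\chi))}\big\rangle
=\sum_{k=0}^{2n-1}e^{\ii(-1)^k(\rho-\pi/4)}
e^{\ii\kappa\Psi(\tau_k)}U(\tau_k)+o(1).
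\]
Fix a large $\rho\in\pi/4+2\pi\mathbb Z$, and put $A=\Gamma_*^2\pi\rho/2$.
These successive choices make $\sqrt A\,G_j$ as close as we wish to $\Pi_j$ on
$Q'$, for $j=0,\ldots,N$. Since $\Pi_0=1$, they make
$A\re(G_j\overline{G_0})$ as close as we wish to $h_j$.

\emph{Step 4: The frozen system.}
With $u=e^{\ii\tau}$, the equation for $w$ has the periodic solution
\[
W(\tau)=\sum_{m\ne0}\frac{d\,p_m}{d+\ii(m-n)}e^{\ii m\tau}
=p_ne^{\ii n\tau}+O(d).
\]
Let $\Omega_d(\tau,\x)$ be the value of $\Omega$ at
$(u,w)=(e^{\ii\tau},W)$. It has zero mean, and equals
$\partial_\tau\Phi+O(d)$. Its zero-mean primitive $\Phi_d$ is therefore
periodic, and $\Phi_d=\Phi+O(d)$. The equation for $v$ has the periodic
solution $V=e^{\ii\Phi_d}\tilde V$, where $\tilde V$ is the periodic solution
of $\tilde V'=d(e^{-\ii\Phi_d}-\tilde V)$. We have $|\tilde V|\le1$,
$|\tilde V'|\le2d$ and $\langle\tilde V\rangle=\langle e^{-\ii\Phi_d}\rangle$.
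Hence $V=e^{\ii\Phi}\,\overline{G_0}+O(d)$, uniformly on $Q'$. The mean of
$F_j$ along this periodic solution is thus
\[
\beta_j+x_jA\re(G_j\overline{G_0})+O(d).
\]
By Step 3, and with $d$ small, the mean of $\mathbf F$ is within $\delta'/2$
of $\f(\x)$.

Now let $\bxi(0)\in\D_2$ and $\tau_0=\arg u(0)$. By~(\ref{eq:frozen})
and~(\ref{eq:radial}), $u-e^{\ii(\tau+\tau_0)}$ decays exponentially. The
difference $w-W(\tau+\tau_0)$ solves a linear equation with damping $d$ and
exponentially decaying forcing, so it also decays exponentially. The same then
holds for $v-V(\tau+\tau_0)$, because
\[
(v-V)'=(\ii\Omega-d)(v-V)+\ii(\Omega-\Omega_d)V
\]
and $\Omega$ is real. These estimates are uniform on $Q'\times\D_2$, so (i)
holds for large $\Theta$.

\medskip
\textbf{(ii) Dynamical approximation.}
Take $\delta$ from Lemma~\ref{lem:defect}, and apply (i) with
$\delta'=\delta/4$.

\emph{Step 1: Averaging with errors.}
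We claim that the following holds for small $\nu\in(0,d/4]$. Let $(\x,\bxi)$
be a $C^1$ path on $[t_1,t_*]$ with $\x\in Q'$ and $\bxi(t_1)\in\D_3$. Suppose
that, whenever $\bxi\in\D_3$,
\begin{equation}
|\dot\x-\mathbf F(\x,\bxi)|\le\nu,\qquad
|\nu\dot\bxi-\mathbf H(\x,\bxi)-\mathbf q|\le\nu,\label{eq:pseudo}
\end{equation}
where $q_k(t)\ge0$, and $q_k(t)=0$ unless $\xi_k(t)<-2$. Then $\bxi$ stays in
$\D_3$, and the inequality in~(\ref{eq:defect}) holds on $[t_1,t_*]$ with
$\delta/2$ in place of $\delta$.

To prove the claim, note that $\mathbf q$ cannot increase $|u|$, $|w|$ or
$|v|$, because $\xi_kq_k\le0$. By~(\ref{eq:radial}), each of these moduli
decreases at rate at least $d/(4\nu)$ while it lies in $[3/2,3]$. At
$|u|=1/2$ we have $q_1=q_2=0$, and $|u|$ strictly increases. Hence $\bxi$
stays in $\D_3$. From time $t_1+4\nu/d$ onwards it lies in $\D_2$, where
$\mathbf q=0$.

On any later window of length $\nu\Theta$, the path $\x$ changes by $O(\nu)$.
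By Gronwall's inequality in the variable $\tau=t/\nu$, the path $\bxi$ stays
within $O(\nu)$ of the solution of the system frozen at the start of the
window. By (i), the mean of $\dot\x-\f(\x)$ over the window has norm at most
$\delta/4+O(\nu)$. Every subinterval of $[t_1,t_*]$ consists of such windows
and a remainder of length $O(\nu)$, on which $\dot\x-\f(\x)$ is bounded
independently of $\nu$. This proves the claim. Fix such a $\nu$.

\emph{Step 2: The coefficients.}
Write the hidden concentrations as $z_k=x_{N+k}=Z+\xi_k$, where $Z>B+3$ is a
constant. We have
\[
\nu\Big(1+z_k\frac{H_k-\nu}{\nu Z}\Big)=H_k+\frac{\xi_k}{Z}(H_k-\nu).
\]
Fix $Z$ so large that the last terms form a vector of norm at most $\nu/4$ on
$Q'\times\D_3$. Apply Lemma~\ref{lem:count} to $A\xi_5/\ell_j^2$ and
$(H_k-\nu)/(\nu Z)$. This gives combinations
$\mathcal N_1,\ldots,\mathcal N_{N+6}$ of $6N+24$ perceptron equilibria such
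that, on $Q'\times\D_3$,
\begin{equation}
\big|(\beta_j+x_j\mathcal N_j)_{j\le N}-\mathbf F\big|\le\nu/2,\qquad
\big|\big(\nu(1+z_k\mathcal N_{N+k})\big)_{k\le6}-\mathbf H\big|\le\nu/2.
\label{eq:nets}
\end{equation}
The $\mathcal N_i$ are smooth on all of $\R^{N+6}$. Let
$\mathcal C=Q'\times[0,Z+4]^6$, in the variables $(\x,\mathbf z)$, and let
$C_1=1+\max_i\max_{\mathcal C}|\mathcal N_i|$. Choose $t_1>0$ such that
\begin{equation}
t_1(|\bbeta|+x_{\max}C_1+f_{\max})\le\delta/4,\qquad
t_1\big(1+(Z+4)C_1\big)\le1/10.\label{eq:t1}
\end{equation}
Choose $\Lambda>10C_1$ so large that the solution of
$\dot z=1+(\Lambda/10-C_1)z$, $z(0)=0$, exceeds $Z$ at time $t_1/2$.

The last six perceptrons bring the hidden species into their operating range.
They add the term $(\Lambda/\lambda)\sigma_\gamma(\lambda(-2-\xi_k))$ to
$\mathcal N_{N+k}$. This term differs from $\Lambda(-2-\xi_k)_+$ by at most
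$\Lambda\sqrt\gamma/\lambda$. Put
$\varepsilon_1=\min\{\nu/(2x_{\max}),\,1/(6(Z+4))\}$, and fix $\lambda$ such
that $\Lambda\sqrt\gamma/\lambda\le\varepsilon_1/2$. All the coefficients
$\alpha_{i,j},\theta_j,\omega_{j,i}$ are now determined.

\emph{Step 3: Fast perceptrons.}
Let $t_*$ be the supremum of the times up to which
$(\x,\mathbf z)\in\mathcal C$. All estimates below refer to times up to
$t_*$. The $y_j$, and hence $\dot\x$ and $\dot{\mathbf z}$, are bounded
independently of $\mu$ and of the initial data. With
$y_j^*=\sigma_\gamma(\theta_j+\sum_i\omega_{j,i}x_i)$, the perceptron equation
reads
\[
\mu\dot y_j=-(y_j+\gamma/y_j^*)(y_j-y_j^*).
\]
Since $y_j+\gamma/y_j^*\ge c$ and $|\dot y_j^*|\le C$, we obtain
$|y_j-y_j^*|\le C(e^{-ct/\mu}+\mu)$. Hence, for small $\mu$ and
$t\ge\sqrt\mu$,
\begin{equation}
\dot x_j=\beta_j+x_j(\mathcal N_j+E_j),\qquad
\dot z_k=1+z_k\big(\mathcal N_{N+k}+\Lambda(-2-\xi_k)_++E_{N+k}\big),
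\label{eq:actual}
\end{equation}
with all $|E_i(t)|\le\varepsilon_1$. By decreasing $\mu_0$, we also ensure
that $\sqrt\mu\le t_1/2$, that $\xi_k<-2$ on $[0,\sqrt\mu]$, and that this
interval contributes at most $\delta/4$ to $\int|\dot\x-\f(\x)|$.

\emph{Step 4: Conclusion.}
By~(\ref{eq:t1}) and~(\ref{eq:actual}), the whole interval $[0,t_1]$
contributes at most $\delta/2$ to $\int|\dot\x-\f(\x)|$. For
$t\ge\sqrt\mu$, we have $\dot z_k\le1+(Z+4)C_1$ wherever $\xi_k\ge-2$, so
$\xi_k\le-1.9$ up to time $t_1$. We also have
$\dot z_k\ge1+(\Lambda/10-C_1)z_k$ wherever $\xi_k\le-2.1$. If $t_*\ge t_1$,
the choice of $\Lambda$ therefore gives
\[
\bxi(t_1)\in[-2.1,-1.9]^6\subset\D_3.
\]
After time $t_1$, equations~(\ref{eq:nets}) and~(\ref{eq:actual})
imply~(\ref{eq:pseudo}) with $q_k=\nu\Lambda z_k(-2-\xi_k)_+$, so Step 1
applies.

In all cases, (\ref{eq:defect}) and the bound $z_k\le Z+3$ hold up to time
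$t_*$. By Lemma~\ref{lem:defect}, $\x$ stays in $\operatorname{int}Q'$, and
concentrations never become negative. The solution therefore cannot leave
$\mathcal C$, so $t_*=\infty$. Lemma~\ref{lem:defect} completes the proof.
\end{proof}

\noindent
\textbf{Remark} (One network).
The construction uses $O(N)$ coefficients, in positions that depend only on
$N$. Each signed coefficient is a difference of two positive ones, belonging
to a production and a degradation reaction. Thus one CRN, with $7N+36$ species
and $O(N)$ reactions, serves for all targets and all accuracies.

\medskip\noindent
\textbf{Remark} (Hidden species are needed).
Part (ii) is false for $N'=N=1$ and any fixed $M$. Take $f(x)=\sin kx$ on an
interval $\K$, and let $\mu\to0$ using the estimate of Step 3. The solutions
of the reduced field
$\beta_1+x\sum_j\alpha_{1,j}\sigma_\gamma(\theta_j+\omega_{j,1}x)$ would then
follow those of $f$ within $\varepsilon$. For small $\varepsilon$, this field
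must have the sign of $f$ midway between any two consecutive zeros of $f$ in
$\K$. But the reduced fields with $M$ perceptrons form a semialgebraic family,
so the number of their sign changes is bounded in terms of $M$~\cite{vdD}.
This is a contradiction for large $k$.

\section{Appendix: Lower bound}\label{app:lower}
The following bound uses the classical metric entropy argument.

\begin{proposition}\label{prop:lower}
Let $\K$ have non-empty interior, and let $T>0$. There are
$c,\varepsilon_0>0$ such that the following holds for
$\varepsilon<\varepsilon_0$, $S\ge2$ and $R\ge1$. Suppose that, for every
$1$-Lipschitz $\f$ with $|\f|\le1$, there is a network~$(\ref{eq:RRE})$ with
at most $S$ species, together with auxiliary initial concentrations, that
$(\varepsilon,T)$-tracks the target from every $\mathbf a\in\K$. Suppose also
that its rate coefficients, and its concentrations on $[0,T]$, are at most
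$R$. Then
\[
S^3R^2\ge c\,\varepsilon^{-N}.
\]
\end{proposition}

\begin{proof}
Let $r=2\varepsilon/(1-e^{-T})$. For small $\varepsilon$, the set $\K$
contains $m\ge c\varepsilon^{-N}$ disjoint balls of radius $r\le1$, with
centres $\mathbf a_1,\ldots,\mathbf a_m$. For $\mathbf s\in\{\pm1\}^m$,
consider the $1$-Lipschitz target with
\[
f_1(\x)=\sum_{k=1}^ms_k(r-|\x-\mathbf a_k|)_+,\qquad f_2=\cdots=f_N=0.
\]
Its solution from $\mathbf a_k$ moves by $2\varepsilon s_k$ in time $T$. The
networks for two different sign vectors therefore differ by at least
$2\varepsilon$ in $x_1(T)$, for some starting point $\mathbf a_k$.

There are at most $S^2$ pairs $(N',M)$. For each pair, a network is described
by a point of $[-R,R]^{2S^2}$, which lists its signed rate coefficients and
auxiliary initial values. Each RRE has at most $2S$ monomials, of degree at
most two. On $[0,R]^S$, and in the maximum norm, the right-hand side is thus
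$4SR^2$-Lipschitz in the state and $2SR^2$-Lipschitz in the coefficients. By
Gronwall's inequality, two descriptions at distance $\Delta$ give solutions at
distance at most $\Delta e^{6SR^2T}$ at time $T$. The descriptions of our
networks are therefore $2\varepsilon e^{-6SR^2T}$-separated, and
\[
2^m\le S^2\big(1+Re^{6SR^2T}/\varepsilon\big)^{2S^2}.
\]
Hence $\varepsilon^{-N}\le C\big(S^3R^2+S^2\log(1/\varepsilon)\big)$. If
$S^3\ge\varepsilon^{-N}$, the claim is immediate. Otherwise
$S^2\log(1/\varepsilon)=o(\varepsilon^{-N})$, and the claim follows.
\end{proof}

\end{document}
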